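# Learning a Feature Weight for k-Means: One Parameter Has Full Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many different optimal $k$-means clusterings a data set can have as the weight of a single feature varies, and how large a clustered sample is needed to choose that weight. For $n$ points in dimension $d\ge3$, the number of clusterings can be $n^{\Theta(kd)}$. Up to the constant in the exponent, this is the number of all Voronoi partitions. In the plane the exponent is sublinear in $k$, but is at least of order $k^{0.6}$. For every $d\ge2$, choosing the weight requires $\Omega(kd/\epsilon^2)$ clustered points, which is within a factor $\log k$ of what suffices for an arbitrary linear representation. We also show that the logarithmic dependence on the uniqueness parameter in the bound of Ashtiani and Ben-David is necessary.

## 1 INTRODUCTION

The output of $k$-means depends on the units in which the data is recorded, and users can seldom say which units are right. Ashtiani and Ben-David (2015) proposed to settle this by example. The user clusters a random sample, and a learner selects a mapping under which the optimal $k$-means clustering of the whole data set resembles the user's. They bound the sample size by the capacity of the class of mappings. The bound assumes that, under every mapping, all clusterings within $\eta$ of the optimal cost are close to the optimal one. The parameter $\eta$ enters through a logarithm, which their final theorem suppresses.

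Consider the simplest instance of this problem. A clinic groups patients by $d$ measurements and has fixed the scale of all but one, say age. The learner has to choose a single number, the weight $t$ of that feature. How many different clusterings can this choice produce, and how many patients must be grouped by hand in order to make it?

One might expect both numbers to be small. The cost of each clustering is affine in $t$, so the optimal ones lie along the lower envelope of a family of lines. Moreover, under the uniqueness assumption, the covering-number bound for this class does not depend on $d$. We show that this economy comes from the assumption. Without a lower bound on $\eta$, one weight is essentially as hard to learn as an arbitrary linear mapping.

### 1.1 Previous Work

Feature weighting for $k$-means is a well-known practical problem (Modha and Spangler, 2003). For one weight and images in the unit cube, Theorem 3 of Ashtiani and Ben-David (2015) gives the sample bound
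$$O\big((k\log k+\log(1/\eta)+\log(1/\delta))/\epsilon^2\big).\tag{1}$$
Their paper has no lower bounds. Counting Voronoi partitions, as in Inaba, Katoh and Imai (1994), bounds the number of optimal clusterings by $n^{O(kd)}$. That count uses neither global optimality nor the number of parameters in the metric. For comparison, linkage algorithms run on combinations of a fixed number of metrics have only polynomially many outputs (Balcan, Dick and Lang, 2020).

Exponentially long solution paths are known for parametric minimum cuts (Carstensen, 1983) and support vector machines (Gärtner, Jaggi and Maria, 2012). We borrow Carstensen's idea of arranging solutions along a parabola. The exponential bound of Vattani (2011) concerns the iterates of Lloyd's heuristic, whereas we count global optima.

The closest work technically is that of Bai, Fomin and Xu (2026), on computing $k$-means in a fixed metric. They give conditional $n^{\Omega(kd)}$ time bounds for $d\ge3$, using gadgets that store several choices in two centers. Our dials serve the same purpose. The additional difficulty here is that exponentially many solutions must take turns at being optimal, so their costs must be controlled to exponential precision with polynomially many points. They also give a planar algorithm with running time $n^{O(k/(\log k)^{2/3})}$, and our planar upper bound adapts its decomposition.

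### 1.2 Contributions

Our results, for $k\ge4$ and large $n$, are summarized below. Each entry holds both for one feature weight and for all linear mappings. The tilde hides a factor $\log k$.

| Dimension | Exponent of $n$ in the number of clusterings | Sample complexity |
|---|---|---|
| $d=2$ | $\Omega(k^{0.602})$ and $O(k\log\log k/\log k)$ | $\tilde\Theta(k/\epsilon^2)$ |
| $d\ge3$ | $\Theta(kd)$ | $\tilde\Theta(kd/\epsilon^2)$ |

Our contributions are all the lower bounds and the upper bound on the planar exponent. The other upper bounds are standard. We also prove that the term $\log(1/\eta)$ in (1) is necessary.

Section 2 defines the problem. Section 3 constructs data sets with many exactly tied optima, breaks the ties with a feature weight, and derives the sample complexity. Section 4 lists open problems. Two proofs are deferred to the appendix.

## 2 PROBLEM SETTING

### 2.1 Preliminaries

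A data set is a finite multiset $X\subset\mathbb R^d$. A *$k$-clustering* $C$ is a partition of $X$ into at most $k$ nonempty parts $C_b$. Write $\Sigma_b$ for the sum of the points of $C_b$ and $\mu_b$ for their centroid. For a linear mapping $f$, the cost of $C$ is
$$\sum_b\sum_{x\in C_b}\|f(x)-f(\mu_b)\|^2=\sum_{x\in X}\|f(x)\|^2-\sum_b\frac{\|f(\Sigma_b)\|^2}{|C_b|}.$$
We call the last sum the *gain* of $C$. Minimizing cost is the same as maximizing gain, and the gain depends only on the sizes and sums of the clusters. When no mapping is mentioned, $f$ is the identity.

A mapping $f$ is *admissible* for $X$ if the optimal $k$-clustering is unique, and we then denote that clustering by $C_X^f$. Let $\mathcal L_d$ be the class of all linear mappings on $\mathbb R^d$. Let $\mathcal W_d$ be the class of mappings
$$f_t(x)=(\sqrt t\,x_1,x_2,\dots,x_d),\qquad 1/2\le t\le2,$$
and write $\|x\|_t=\|f_t(x)\|$.

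Following Ashtiani and Ben-David (2015), the distance $\Delta_X(C,C')$ is twice the fraction of points that are misplaced under the best matching of the clusters of $C$ and $C'$. Logarithms are to base 2.

### 2.2 Formal Problem Statement

**Definition 1 (Number of Clusterings).** $V_{\mathcal F}(n,k)$ is the maximum, over data sets with at most $n$ points, of the number of distinct clusterings $C_X^f$ with $f\in\mathcal F$ admissible.

**Definition 2 (Sample Complexity).** A learner knows $X$ and sees the restriction of an arbitrary target $k$-clustering $C^*$ to a uniformly random subset of $\min(m,|X|)$ points. It succeeds if it outputs an admissible $\hat f\in\mathcal F$ such that
$$\Delta_X(C^*,C_X^{\hat f})\le\Delta_X(C^*,C_X^f)+\epsilon\quad\text{for all admissible }f\in\mathcal F.$$
We write $m_{\mathcal F}(\epsilon,\delta)$ for the least $m$ with which some learner succeeds with probability at least $1-\delta$, for every target and every $X$ that has an admissible mapping in $\mathcal F$.

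This is the PAC-SRLK model of Ashtiani and Ben-David, with unique optima but no prescribed $\eta$. Each of our lower bounds uses finitely many unique optima, so repeated points can be made distinct by a small perturbation.

## 3 ANALYSIS AND RESULTS

### 3.1 Upper Bounds for Linear Mappings

We first record the standard bounds. Recall that $H$ linear forms on $\mathbb R^p$ take at most $\sum_{i\le p}2^i\binom Hi$ sign vectors.

**Proposition 1.** For $n\ge k\ge2$,
$$V_{\mathcal L_d}(n,k)\le n^{O(kd)},\qquad m_{\mathcal F}(\epsilon,\delta)=O\Big(\frac{kd\log k+\log(1/\delta)}{\epsilon^2}\Big)\ \text{ for all }\mathcal F\subseteq\mathcal L_d .$$

*Proof.* In a unique optimum, each point is strictly closest to its own centroid. The clustering therefore labels $x$ by the smallest of at most $k$ affine functions of $x$. On $n$ points, such a labeling is determined by the signs of $n\binom k2$ linear forms in $k(d+1)$ variables. This gives the first bound.

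The same count shows that the error sets of these labelings have VC-dimension $O(kd\log k)$. The labelings are closed under renaming clusters. Hence the VC uniform convergence theorem (Anthony and Bartlett, 1999) estimates all the distances $\Delta_X(C^*,C_X^f)$ within $\epsilon/2$ from the stated number of independent samples. These can be simulated from a random subset, so empirical risk minimization succeeds. ∎

### 3.2 Data Sets with Many Tied Solutions

We begin with a 2-means instance that stores $D$ numbers from $\{0,\dots,N\}$. Put
$$P(z)=-\sqrt{z(3N-z)},\qquad y_a=P(N+a)-P(N+a-1)\quad(1\le a\le N).$$
On $[N,2N]$ we have $|P'|\le1/\sqrt8$ and $P''\ge2/(3N)$. Thus $|y_a|\le1/\sqrt8$ and $y_{a+1}-y_a\ge2/(3N)$. Also $\sum_ay_a=0$.

In $\mathbb R^{2D-1}$, choose vectors $u_l,\hat u_l$ for $1\le l\le D$ with
$$\langle u_l,u_{l'}\rangle=D\,\mathbf 1_{l=l'},\qquad\langle\hat u_l,\hat u_{l'}\rangle=D\,\mathbf 1_{l=l'}-1,\qquad\langle u_l,\hat u_{l'}\rangle=0.$$
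The $\hat u_l$ sum to zero, and $\bar u=\frac1D\sum_lu_l$ is a unit vector.

**Definition 3 (Dial).** The dial consists of the $DN$ *moving points* $y_au_l+\hat u_l$ and two *anchors*. The left anchor is $DN$ copies of $-\sqrt2\,\bar u$, and the right anchor is $DN$ copies of $\sqrt2\,\bar u$. For $s\in\{0,\dots,N\}^D$, *state* $s$ is the partition $\{L,R\}$ in which $L$ consists of the left anchor and the moving points with $a\le s_l$.

The dial has $Q=3DN$ points, and their sum is zero.

**Lemma 1.**

(a) Every state has gain $Q$. Any other partition of the dial into $m\ge1$ parts that splits no anchor has gain at most $Q+\frac52DN(m-2)-\frac1{3N}$.

(b) In every state, each point is closer to its own centroid than to the other by at least $\frac1{3N}$ in squared distance.

*Proof.* Consider the list of $N$ copies of $-\sqrt2$, the numbers $y_a$, and $N$ copies of $\sqrt2$. Define the *slack* of a sublist with $z$ entries and sum $S$ to be $z(3N-z)-S^2$. It is zero for the empty and full sublists. It is also zero for the $z$ smallest or $z$ largest entries when $N\le z\le2N$, since these sum to $\pm P(z)$.

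Every other sublist has slack at least $1/2$. For $0<z<N$ this follows from $|S|\le\sqrt2z$, and for $2N<z<3N$ by taking complements. For $N\le z\le2N$ it follows from $|S|\le|P(z)|-\frac2{3N}$ and $|P(z)|\ge\sqrt2N$.

An anchor has the same size and sum as $N$ copies of each point $\mp\sqrt2u_l+\hat u_l$. So a set that splits no anchor corresponds to $D$ sublists, with sizes $F_l$ and sums $S_l$. Its size is $F=\sum_lF_l$ and its sum is $\Sigma=\sum_l(S_lu_l+F_l\hat u_l)$. Therefore
$$F(Q-F)-\|\Sigma\|^2=D\sum_l\big(F_l(3N-F_l)-S_l^2\big).\tag{2}$$
The gain of this set and its complement is $Q\|\Sigma\|^2/(F(Q-F))$. It equals $Q$ if all slacks vanish, and is otherwise at most $Q-\frac2{3N}$.

If the anchors are separated, all slacks vanish exactly for the states. If they are together, the other part has a nonempty sublist consisting only of $y_a$'s, which has positive slack. This proves (a) for $m=2$. For $m=1$ the gain is zero and the bound holds.

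For $m\ge3$, the centroids span a subspace of dimension at most $m-1$. The gain is then at most the sum of the $m-1$ largest eigenvalues of
$$\sum_xxx^\top=4DN\,\bar u\bar u^\top+\Big(\sum_ay_a^2\Big)\sum_lu_lu_l^\top+N\sum_l\hat u_l\hat u_l^\top .$$
One eigenvalue is at most $\frac{33}8DN$, and the others are at most $DN$. Part (a) follows because $\frac{33}8+(m-2)\le3+\frac52(m-2)-\frac38$.

For (b), let $F$ and $F_l=N+s_l$ refer to $L$. For $x=yu_l+\hat u_l$, equation (2) gives
$$\|x-\mu_L\|^2-\|x-\mu_R\|^2=\frac{2QD\,|P(F_l)|}{F(Q-F)}\,\big(y-P'(F_l)\big).$$
The fraction exceeds 1. For every entry $y$ of the list, the last factor has the required sign and absolute value at least $\frac1{3N}$. The left side is affine in $x$, so averaging over $l$ handles the anchors. ∎

Next we place several dials near one another, together with passive clusters through which they will interact.

**Definition 4 (Layout).** A layout in $\mathbb R^d$ consists of distinct *sites*: $h$ *hubs* $p_i$, and $r$ dial sites $c_j$, each with a subspace $U_j$ of dimension $2D-1$. Some pairs $(i,j)$ are *linked*. A linked pair has a *gate* $g$, which satisfies $g-c_j\perp U_j$, is equidistant from $p_i$ and $c_j$, and is strictly farther from every other site.

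Put $k=2r+h$. Let $\Lambda\ge2$ bound the norms of the sites and gates, the reciprocals of the distances between sites, and the reciprocals of the gates' margins in squared distance. Below, *polynomial* means at most $(kdN\Lambda)^{O(1)}$, with an absolute constant in the exponent.

The *skeleton* $Y$ has one point at each hub and, for each $j$, a dial in $c_j+U_j$, centered at $c_j$ and scaled by a factor $\rho$. There are $q=rD$ *variables* $v=(j,l)$. A state $s\in\{0,\dots,N\}^q$ divides $Y$ into the hubs and the clusters $L_j,R_j$.

**Lemma 2.** For every layout and every $N$, there are inverse-polynomial $\rho,\gamma>0$ and a polynomial $M_0$ with the following property. For each integer $M\ge M_0$, there is a data set $X_0$ of $M(3Nq+h)$ points of polynomial norm, with $k$-clusterings $C(s)$, such that:

(a) Each cluster of $C(s)$ has the same centroid as the corresponding cluster of $Y$ in state $s$, and $M$ times its size.

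(b) All the $C(s)$ have the same cost. Every other $k$-clustering costs at least $\gamma$ more.

(c) Each point is either *stationary* or belongs to one *step* $(v,a)$, meaning that its cluster depends only on whether $s_v\ge a$. Every cluster has stationary points, and $L_j$ and $R_j$ have at least $DNM/2$ each.

(d) A step of dial $j$ consists of a *block* of $M-h_j$ points that pass from $R_j$ to $L_j$, and $6h_j$ *sensors*. Here $h_j$ is the number of hubs linked to $j$. For each such hub, some sensor of the step passes from the hub to $L_j$.

The proof is in the appendix. Its main point is that the sensors entering and leaving a hub cancel exactly, in both number and sum. They preserve the ties, but give us a way to break them.

**Lemma 3.** For each variable $v=(j,l)$, let tables $H_{b,v}:\{0,\dots,N\}\to\mathbb R^d$ be given, where $b$ ranges over $L_j$, $R_j$ and the hubs linked to $j$. Suppose $\sum_bH_{b,v}\equiv0$. Then the points of $X_0$ can be displaced so that, for every $s$, the sum of cluster $b$ of $C(s)$ changes by $\sum_vH_{b,v}(s_v)$. No displacement exceeds a polynomial times the largest norm of a table entry.

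*Proof.* For each step $(v,a)$ and each $b\ne L_j$, displace one point that passes from $b$ to $L_j$ at that step by $H_{b,v}(a-1)-H_{b,v}(a)$. All increments are now correct, including those of $L_j$, because the tables sum to zero. Displace one stationary point in each cluster to correct the state $s=0$. ∎

There is a $\kappa\in(0,1/2)$, with $1/\kappa$ at most $M$ times a polynomial, such that moving each point by at most $\kappa$ and taking $|t-1|\le\kappa$ changes every cost by at most $\gamma/4$. Within these limits every $C(s)$ beats every clustering outside this family by $\gamma/2$. It is then enough to compare the gains of the $C(s)$.

### 3.3 Dimension Three and Above

**Theorem 1.** There is an absolute constant $c$ such that, for all $k\ge4$, $d\ge3$ and $n\ge(kd)^c$,
$$n^{kd/c}\le V_{\mathcal W_d}(n,k)\le V_{\mathcal L_d}(n,k)\le n^{ckd}.$$

*Proof.* Only the first inequality remains. Take
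$$r=\lfloor(k-1)/3\rfloor,\qquad D=\lfloor(d-1)/2\rfloor,\qquad h=k-2r.$$
Then $r+1\le h\le r+3$ and $q=rD\ge kd/24$.

We use the classical Voronoi diagram of two skew lines. Let $e_\pm=(e_1\pm e_2)/\sqrt2$, let every $U_j$ be $U=\mathrm{span}(e_3,\dots,e_{2D+1})$, and put
$$c_j=je_3,\qquad p_i=ie_++e_-,\qquad g_{ij}=ie_++\tfrac{1+j^2-i^2}2\,e_-+je_3 .$$
Each $g_{ij}$ is a gate with margin at least 1. We link all pairs, and $\Lambda=O(k^2)$.

Let $w=(1,N+1,\dots,(N+1)^{q-1})$. Then $\phi(s)=\langle w,s\rangle$ maps the states bijectively onto $\{0,\dots,(N+1)^q-1\}$. The quadratic form $\|w\|^2\|s\|^2-\phi(s)^2$ is positive semidefinite, and $(h-1)\dim U\ge q$. Hence there are linear maps $J_1,\dots,J_h:\mathbb R^q\to U$ with
$$\sum_iJ_i=0,\qquad\sum_i\|J_is\|^2=\|w\|^2\|s\|^2-\phi(s)^2 .$$
Put $K=(N+1)^q/\kappa$. For a small $\sigma>0$, define
$$\psi(s)=\tfrac1{\sqrt2}\Big(2K\phi(s)\,e_1-\big(2K\phi(s)+\|w\|^2\|s\|^2\big)e_2\Big),$$
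$$\xi_i(s)=\sigma J_is+\sigma^2(\mathbf 1_{i=2}-\mathbf 1_{i=1})\,\psi(s).$$
Each $\xi_i$ is a sum of functions of single variables, and for each variable these functions cancel over $i$. By Lemma 3, we can move the centroid of hub $i$ to $p_i+\xi_i(s)$ while leaving the sums of all dial clusters unchanged.

Let $\theta\in\{0,\dots,(N+1)^q-1\}$ and $t=1+\theta/K$. The vectors $p_i$ and $\psi$ are orthogonal to $U$, and $p_2-p_1=e_+$. Up to terms independent of $s$, the gain of $C(s)$ divided by $M$ is $\sum_i\|p_i+\xi_i(s)\|_t^2$, and hence is
$$\sigma^2\sum_i\|J_is\|^2+\sigma^2\big(2K(t-1)\phi(s)-\|w\|^2\|s\|^2\big)+2\sigma^4\|\psi(s)\|_t^2$$
$$=\sigma^2\big(\theta^2-(\phi(s)-\theta)^2\big)+2\sigma^4\|\psi(s)\|_t^2 .$$
Choose $\sigma$ so that the last term is at most $\sigma^2/2$ and no point moves by more than $\kappa$. The state with $\phi(s)=\theta$ is then the unique optimum under $f_t$. We can take $1/\sigma\le(kdM(N+1)^q)^{O(1)}$, so it beats every other clustering by at least
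$$\tfrac12\min(\gamma,M\sigma^2)\ge\big(kdM(N+1)^q\big)^{-O(1)}.\tag{3}$$

With $M=M_0$, we have $(N+1)^q$ optimal clusterings on at most $(kdN)^{c_0}$ points, for an absolute constant $c_0$. For $n\ge(kd)^{2c_0}$, take $N=\lfloor n^{1/c_0}/(kd)\rfloor$. Then $N+1\ge n^{1/(2c_0)}$, and the theorem follows. ∎

### 3.4 The Plane

In the plane we take $D=1$. Hubs correspond to the vertices of a planar graph, and dials to its edges.

**Lemma 4.** Every loopless planar multigraph has a layout in $\mathbb R^2$ with the following property. Let $A_e,B_e$ be real tables and $H_{ie}$ be $\mathbb R^2$-valued tables on $\{0,\dots,N\}$, and put
$$E_\theta(s)=\sum_e\big(A_e(s_e)+\theta B_e(s_e)\big)-\sum_i\Big\|\sum_{e\ni i}H_{ie}(s_e)\Big\|^2.$$
For any $M\ge M_0$, the set $X_0$ can be displaced so that, whenever $s$ uniquely minimizes some $E_\theta$, the clustering $C(s)$ is the unique optimum under some $f_t\in\mathcal W_2$.

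*Proof.* By the circle packing theorem (Koebe, 1936), the underlying simple graph is the tangency graph of disks with disjoint interiors. Put the hubs at their centers. For two adjacent vertices, place the dials of the edges joining them at distinct points of the common tangent line, near the tangency point, with $U_e$ parallel to that line.

The gate of $(i,e)$ is the center of the circle through $p_i$ that touches this line at $c_e$. The other dials on the line lie outside this circle. So do all remaining sites, because the circle is close to the one whose diameter joins $p_i$ to the tangency point. Rotate the layout so that no $U_e$ is parallel to a coordinate axis.

Write the gain as $M(t\Gamma^1+\Gamma^2)$, separating the two coordinates. Each dial of the skeleton is collinear, so initially both $\Gamma^x$ are independent of $s$. Use Lemma 3 to transfer the vector $M\sigma H_{ie}(s_e)$ from the sum of $L_e$ to that of hub $i$. Then
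$$\Gamma^x=\text{const}+\sigma^2\sum_i\Big(\sum_{e\ni i}H^x_{ie}(s_e)\Big)^2+\sum_e\zeta^x_e(s_e),\qquad\zeta^x_e=O(\sigma).$$

Next transfer $Mz_e(s_e)$ from $R_e$ to $L_e$. This adds $2(\mu_{L_e}-\mu_{R_e})^xz_e^x+O((z_e^x)^2)$ to $\zeta_e^x$. Because of the rotation, the linear coefficient stays away from zero as $\sigma\to0$. By the intermediate value theorem, we can choose $z_e=O(\sigma)$ so that
$$\zeta_e^1=-\sigma B_e,\qquad\zeta_e^2=\sigma B_e-\sigma^2A_e .$$
At $t=1+\sigma\theta$, the gain is a constant minus $M\sigma^2E_\theta(s)$, up to $O(\sigma^3)$. Only finitely many values of $\theta$ are needed, so a small $\sigma$ proves the lemma. ∎

Planar clustering with prescribed candidate centers can be solved with exponent $O(\sqrt k)$ (Cohen-Addad et al., 2018), which might suggest the same exponent here. The next theorem rules this out, since $\log_{10}4>0.602$.

**Theorem 2.** For $k\ge4$ and all $n$ sufficiently large in terms of $k$,
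$$n^{\Omega(k^{\log_{10}4})}\le V_{\mathcal W_2}(n,k)\le V_{\mathcal L_2}(n,k)\le n^{O(k\log\log k/\log k)}.$$

*Proof.* The upper bound is proved in the appendix. For the lower bound, let each edge carry a variable $x_e$ ranging over a finite set of reals, and consider energies
$$\sum_e(\alpha_ex_e^2+\theta\beta_ex_e)-\sum_i\Big\|\sum_{e\ni i}x_eh_{ie}\Big\|^2,\qquad h_{ie}\in\mathbb R^2.\tag{4}$$
Start with one edge and the energy $x^2-2\theta x$. Let $x$ and $\theta$ range over the integers with at most $4^m$ digits in base $N+1$. Each $\theta$ has its own unique minimizer.

We show how to replace an edge $pp'$, with variable $x$ and coefficients $\alpha,\beta$, by ten edges that each carry a quarter of its digits. Write $x=x_1+x_2+x_3+x_4$ by dividing the digit positions into four groups. Add two vertices $o,o'$ and the following edges, where a primed variable has the same range as the unprimed one.

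| Endpoints | $po$ | $op'$ | $po'$ | $o'p'$ | $oo'$ |
|---|---|---|---|---|---|
| Edges | $x_1,x_2$ | $x_1',x_2'$ | $x_3,x_4$ | $x_3',x_4'$ | $x_3'',x_4''$ |

The graph stays planar. Substitute $\sum x_j$ for $x$ at $p$ and in $\theta\beta x$, and substitute $\sum x_j'$ for $x$ at $p'$. Replace $\alpha x^2$ by $\alpha\sum x_j^2$.

It remains to force the copies to agree and to supply the cross terms of $\alpha x^2$. For variables $z_1,\dots,z_g$ with mean $\bar z$, and a linear form $\ell$, define
$$[z_1,\dots,z_g;\ell]=gT^2\sum_jz_j^2-\Big(T\sum_jz_j-\frac{\alpha\ell}{gT}\Big)^2=T^2\sum_{j<j'}(z_j-z_{j'})^2+2\alpha\bar z\ell+O(T^{-2}).$$
This has the form (4), and uses one coordinate of a vertex incident to all its variables. Add
$$[x_1,x_1';\,x_2+x_3''+x_4'']+[x_2,x_2';\,x_3''+x_4'']\quad\text{at }o,$$
$$[x_3,x_3',x_3'';\,x_4]+[x_4,x_4',x_4'';\,0]\quad\text{at }o'.$$
As $T\to\infty$, the energy of an assignment with unequal copies tends to infinity. The other assignments correspond bijectively to the old ones, and their energies converge to the old energies. So a large $T$ preserves all the unique minimizers.

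Replace every edge in this way, one at a time, for $m$ rounds. We obtain $10^m$ edges, each with $N+1$ values, and at most $2\cdot10^m$ vertices. Take the largest $m$ with $4\cdot10^m\le k$, and add isolated vertices until $2r+h=k$. The layout depends only on $k$. Lemma 4 now gives $(N+1)^{4^m}$ optimal clusterings on $O_k(N^{O(1)})$ points. ∎

### 3.5 Sample Complexity of Learning One Weight

A large number of clusterings need not make learning hard, since the clusterings might differ on few points. In our data sets, however, the blocks hold a constant fraction of the points. This leads to our main statistical result.

**Theorem 3.** Let $k\ge4$, $d\ge2$, $\epsilon\le1/100$, $\delta\le1/10$ and $\mathcal W_d\subseteq\mathcal F\subseteq\mathcal L_d$. Then
$$\Omega\Big(\frac{kd}{\epsilon^2}\Big)\le m_{\mathcal F}(\epsilon,\delta)\le O\Big(\frac{kd\log k+\log(1/\delta)}{\epsilon^2}\Big).$$
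The lower bound holds even if the learner may output any $k$-clustering. For $d\ge3$ it holds on data sets of size $(kd/\epsilon)^{O(1)}$. For $\epsilon=1/100$ it holds for targets that some weight realizes exactly.

*Proof.* The upper bound is Proposition 1.

*A cube of clusterings.* We construct a data set $X$, a number $q\ge kd/24$, disjoint sets $Z_0,Z_1,\dots,Z_q\subset X$, and clusterings $C_\omega$ for $\omega\in\{0,1\}^q$. Each $C_\omega$ is the unique optimum for some weight, and:

- For $v\ge1$, the set $Z_v$ has at least $|X|/(8q)$ points. It is a union of blocks of one dial $j$, and lies in $L_j$ if $\omega_v=1$ and in $R_j$ otherwise.
- The set $Z_0$ is as small a fraction of $X$ as we wish.
- All other points are stationary.

For $d\ge3$, use the construction of Theorem 1 with $N=1$ and $M$ large. The $Z_v$ are the blocks, $Z_0$ is the set of sensors, and $|X|=M(3q+h)\le7qM$.

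For $d=2$, apply Lemma 4 to $q=\lfloor k/2\rfloor-1$ parallel edges, with an isolated vertex if $k$ is odd. Take $H_{ie}=0$ and $N>2^{q+1}$. For each integer $0\le z<2^q$, with bits $\omega$, associate with edge $e$ the value $z$ if $\omega_e=0$ and $N-z$ otherwise. Set $(A_e,B_e)=(z^2,-2z)$ at that value, and $(1,0)$ at unused values. The values associated with $z$ then uniquely minimize $E_z$.

Let $Z_e$ consist of the blocks with $2^q\le a\le N-2^q$, and let $Z_0$ contain the other nonstationary points. The three properties hold when $N$, and then $M$, are large.

*Separation.* Consider any matching between the clusters of $C_\omega$ and $C_{\omega'}$. If it fixes $L_j$ and $R_j$, it misplaces every $Z_v$ of dial $j$ with $\omega_v\ne\omega'_v$. Otherwise it misplaces at least $DNM/2$ stationary points, which is at least half the total size of the blocks of that dial. Hence
$$\Delta_X(C_\omega,C_{\omega'})\ge\|\omega-\omega'\|_1/(8q).$$
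By the Gilbert–Varshamov bound, there is a set $\mathcal G\subseteq\{0,1\}^q$ of size at least $e^{q/8}$ with pairwise distances at least $q/4$. Its clusterings are $1/32$ apart.

*The target.* Put $\beta=100\epsilon$, and draw $\omega$ uniformly from $\mathcal G$. Obtain $C^*$ from $C_\omega$ by moving each point of $Z_1\cup\dots\cup Z_q$ to the other cluster of its dial, independently with probability $(1-\beta)/2$. When $\epsilon=1/100$, we have $C^*=C_\omega$. We may assume $m\le q/\epsilon^2$, and we reveal the names of the sampled points' clusters to the learner.

Condition on $\omega$, the labeled sample and the output $\hat C$. At an unsampled point, the label given by $C_\omega$ is more likely than any other label by at least $\beta$. Apply Hoeffding's inequality to each of the $k!$ namings of the clusters of $\hat C$. With probability at least $0.99$,
$$\Delta_X(C^*,\hat C)-\Delta_X(C^*,C_\omega)\ge\beta\,\Delta_X(C_\omega,\hat C)-O\Big(\frac m{|X|}+\sqrt{\frac{k\log k}{|X|}}\Big).$$
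Make the error term at most $\epsilon/2$, and make $|Z_0|\le\beta^2|X|/\log k$. For $d\ge3$, taking $M=(kd/\epsilon)^{O(1)}$ achieves both. A successful learner then has $\Delta_X(C_\omega,\hat C)\le0.015<1/64$. So its output identifies $\omega$ with probability at least $0.89$.

*Information.* By Fano's inequality, the sample must carry at least $\frac14\log|\mathcal G|=\Omega(q)$ bits about $\omega$. Its labels are independent given $\omega$ and the sampled points. A stationary point carries no information, and a point of $Z_0$ carries at most $\log k$ bits. Any other point carries at most the capacity of a binary symmetric channel with error probability $(1-\beta)/2$, which is at most $\beta^2$ bits. Thus $2m\beta^2=\Omega(q)$, and $m=\Omega(kd/\epsilon^2)$. ∎

Finally we return to the uniqueness assumption. A mapping is *$(\eta,\epsilon')$-unique* if every clustering whose cost per point exceeds the optimum by less than $\eta$ is at distance less than $\epsilon'$ from the optimum.

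**Corollary 1.** There is an absolute constant $c$ such that the following holds whenever $k\ge4$ and $ck\le\log(1/\eta)\le kd$. There are a data set and a subclass of $\mathcal W_d$ mapping it into $(0,1)^d$ such that every member is $(\eta,\epsilon')$-unique for all $\epsilon'>0$, and learning the subclass with $\epsilon=1/100$ and $\delta=1/10$ requires $\Omega(\log(1/\eta))$ clustered points.

*Proof.* Use the $2^q$ weights from Theorem 3 in a dimension $d'\ge3$. By (3), each optimum wins by $2^{-O(kd')}$. Translating and scaling into the unit cube, and dividing by $|X|$, lose only polynomial factors. The margin is therefore at least $2^{-c_1kd'}$ for an absolute constant $c_1\ge1$. Take $c=3c_1$ and $d'=\lfloor\log(1/\eta)/(c_1k)\rfloor$, and keep the other $d-d'$ coordinates constant. ∎

At this accuracy, the bound (1) is therefore tight up to a constant factor whenever $ck\log k\le\log(1/\eta)\le kd$.

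## 4 CONCLUSIONS AND OPEN PROBLEMS

The number of parameters of a representation does not by itself control the capacity of the $k$-means clusterings it induces. In dimension three and above, one feature weight produces $n^{\Theta(kd)}$ optimal clusterings. In dimension two and above, it requires nearly as many labels as an arbitrary linear mapping. These are worst-case results that rely on exponentially small cost gaps, and the bound (1) shows that such gaps are unavoidable once $d\gg\log k$.

We have not determined the planar exponent, for which Theorem 2 leaves a polynomial gap. We also leave open the factor $\log k$ in Theorem 3, the constant in the exponent of Theorem 1, and the cases $k=2,3$.

## 5 APPENDIX

### Proof of Lemma 2

*The skeleton.* Consider a $k$-clustering of $Y$ that splits no anchor. If one of its clusters contains points from two sites, then for small $\rho$ its cost is $\Omega(\Lambda^{-2})$. A state costs only $\rho^2$ times a polynomial, so an inverse-polynomial $\rho$ rules this case out.

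Otherwise the hubs are singletons, and dial $j$ has $m_j$ parts with $\sum_jm_j\le2r$. Summing Lemma 1(a) shows that the states are optimal and that every other such clustering loses at least $\rho^2/(3N)$. By Lemma 1(b), in each state every point of $Y$ prefers its own centroid by an inverse-polynomial margin.

*Sensors.* Fix a linked hub $p$ and dial site $c$, with gate $g$, and an index $l$. Identify the space of the dial with $U_j$. For reals $\alpha,\beta$, put
$$z=\tfrac12\big((\alpha+\beta)u_l+(1-\alpha\beta)\hat u_l\big),\qquad\tau=\frac{\rho^2\alpha\beta-2\rho\langle z,p-c\rangle}{\|p-c\|^2},$$
$$x(\alpha,\beta)=g+\rho z+\tau(g-c).$$
The point $x=x(\alpha,\beta)$ is symmetric in its arguments and affine in each. Since $g$ is equidistant from $p$ and $c$, the choice of $\tau$ gives $\|x-c\|^2-\|x-p\|^2=\rho^2\alpha\beta$.

Let $c+\rho\mu$ be either centroid of the dial in any state. Define $F,F_l,S_l$ for its cluster as in Lemma 1, and put $\bar y=S_l/F_l$. All slacks vanish, so $F_l\bar y^2=3N-F_l$ and
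$$\|\mu\|^2=\frac{3DN}F-1,\qquad\langle\mu,u_l\rangle=\frac{DS_l}F,\qquad\langle\mu,\hat u_l\rangle=\frac{DF_l}F-1.$$
Using $g-c\perp U_j$, we obtain
$$\|x-c-\rho\mu\|^2-\|x-p\|^2=\rho^2\big(\alpha\beta-2\langle z,\mu\rangle+\|\mu\|^2\big)=\rho^2\frac{DF_l}F(\bar y-\alpha)(\bar y-\beta).\tag{5}$$
Thus $x$ prefers this centroid to the hub exactly when $\bar y$ lies between $\alpha$ and $\beta$.

The value $\bar y$ depends only on $s_l$. For $L$ and $R$ it is, respectively,
$$\bar y^-=-\sqrt{\frac{2N-s_l}{N+s_l}}\in\Big[-\sqrt2,-\tfrac1{\sqrt2}\Big],\qquad\bar y^+=\sqrt{\frac{N+s_l}{2N-s_l}}\in\Big[\tfrac1{\sqrt2},\sqrt2\Big].$$
Both increase with $s_l$, in increments of $\Omega(1/N)$. For step $a$, let $\lambda^\pm$ be the midpoint of the values of $\bar y^\pm$ at $a-1$ and $a$. Introduce the following six sensors.

| Sensor | Copies | Cluster if $s_l<a$ | Cluster if $s_l\ge a$ |
|---|---|---|---|
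| $x(\lambda^-,-\frac12)$ | 2 | hub | $L$ |
| $x(\lambda^-,-1-\lambda^+)$ | 1 | $L$ | hub |
| $x(\frac12,\lambda^+)$ | 2 | $R$ | hub |
| $x(1-\lambda^-,\lambda^+)$ | 1 | hub | $R$ |

By (5) and $DF_l/F\ge1/2$, the table gives the nearest of the three centroids, with margin $\Omega(\rho^2/N)$. Each sensor is within $\rho$ times a polynomial of its gate. For a sufficiently small inverse-polynomial $\rho$, the centroids at other sites are therefore farther than $p$ by at least $1/(2\Lambda)$ in squared distance. Fix such a $\rho$.

Because $x(\cdot,\cdot)$ is affine in each argument,
$$2x(\lambda^-,-\tfrac12)-x(\lambda^-,-1-\lambda^+)=x(\lambda^-,\lambda^+)=2x(\tfrac12,\lambda^+)-x(1-\lambda^-,\lambda^+).$$
The six sensors therefore leave the size and sum of the hub unchanged. Their effect on $L$ and $R$ is that of a single *virtual point* $x(\lambda^-,\lambda^+)$ passing from $R$ to $L$.

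*The data set.* Put all the sensors in $X_0$. Consider a step of dial $j$, with moving point $y\in Y$ and virtual points $x_1,\dots,x_{h_j}$. Add a block of $M-h_j$ copies of
$$\Big(My-\sum_ix_i\Big)\Big/(M-h_j).$$
The net effect of the step is now to transfer size $M$ and sum $My$ from $R_j$ to $L_j$.

Add to each cluster a group of coincident stationary points, with number and position chosen so that (a) holds for $s=0$. Then (a) holds for all $s$, and so the $C(s)$ have equal cost.

Each block or stationary group corresponds to a moving point, anchor or hub of $Y$. Its size differs from $M$ times the multiplicity in $Y$ by at most a polynomial, and its position differs by at most a polynomial divided by $M$. These polynomials do not depend on $M$. This proves (c) and (d) for a large enough $M_0$.

*Optimality.* For a list $\nu$ of at most $k$ centers, write $\Phi_Z(\nu)=\sum_{x\in Z}\min_b\|x-\nu_b\|^2$. There is a polynomial $\Pi$, independent of $M$, such that $|\Phi_{X_0}(\nu)-M\Phi_Y(\nu)|\le\Pi$ for all centers in the convex hull of $X_0$.

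Choose an inverse-polynomial $\gamma\le1$ such that all the margins above are at least $3\gamma$. For large $M$, each $C(s)$ is the nearest-center partition for its own centroids. Its cost is thus at most $M\,\mathrm{opt}(Y)+\Pi$.

Suppose that a clustering $C$, with centroids $\nu$, costs less than the common cost of the $C(s)$ plus $\gamma$. Then
$$\Phi_Y(\nu)\le\mathrm{opt}(Y)+(2\Pi+1)/M.$$
For a large enough polynomial $M_0$, the nearest-center partition of $Y$ under $\nu$, with ties broken consistently, must be a state $s$.

Moving a center away from the centroid of its cluster adds the cluster size times the squared displacement to the cost. Each $\nu_b$ is therefore within $\sqrt{(2\Pi+1)/M}$ of the corresponding centroid of state $s$. Increasing $M_0$ polynomially, every point of $X_0$ prefers the center in $\nu$ of its $C(s)$-cluster by at least $\gamma$. If $C\ne C(s)$, then $C$ costs at least $\gamma$ more than $C(s)$, a contradiction. This proves (b). ∎

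### Proof of the Upper Bound in Theorem 2

We use the separator theorem of Aleksandrov et al. (2006), in the form stated as Lemma 5 of Bai, Fomin and Xu (2026). In a planar graph with $H$ vertices and nonnegative vertex weights $w$, for any integer $\lambda\ge1$, one can delete vertices of total weight at most $4\sqrt{2H\sum_vw(v)^2/\lambda}$ so that every remaining component has at most $\lambda$ vertices.

Cutting large cells into triangles, fixing their centers, and choosing the threshold by averaging are ideas of Bai, Fomin and Xu. We additionally remove the cells of intermediate size, and treat the metric as part of the parameters.

By Proposition 1 we may assume that $k$ is large. Put $\ell=\lceil\log k\rceil$ and $k'=k\log\log k/\log k$.

*Decomposition.* Let $f$ be admissible. The affine functions in the proof of Proposition 1 divide a large square around $X$ into convex cells. These have $O(k)$ sides in total, and no data point lies on a side.

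There are $\Omega(\log k/\log\log k)$ disjoint intervals $(a,a\ell^3]$ inside $[1,k]$ with $a$ a power of $\ell^3$. Choose one for which the cells whose number of sides lies in the interval have $O(k')$ sides in total, and remove these cells.

Call a cell *large* if it has more than $a\ell^3$ sides. There are $p=O(k/(a\ell^3))$ large cells. Cut each into triangles from an interior point, avoiding $X$. Call the triangles and the uncut cells *tiles*.

Apply the separator theorem to the adjacency graph of the remaining tiles, weighted by number of sides, with $\lambda=a\ell^2$. The squared weights sum to $O(ak)$, so this removes tiles with a further $O(k/\ell)$ sides. Call the remaining components *pieces*. Each has at most $\lambda$ tiles.

*Types.* The *type* of $C_X^f$ records $a$, the partition of $X$ into removed tiles and pieces, the cluster labels used in each, and which labels are large.

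Consider the $O(k')$ lines through the sides of the removed tiles. Two data points with the same signs with respect to all these lines either lie in one removed tile or are joined by a segment avoiding all removed tiles. In the second case they lie in one piece. A line induces one of $O(n^2)$ sign patterns on $X$. Hence, over all $f$, there are $O_k(n^{O(k')})$ types.

*Clusterings of one type.* Fix a type, and list the labelings of each piece that occur in clusterings of that type. Each such labeling is defined by at most $\lambda$ affine functions, so each list has $n^{O(\lambda)}$ entries.

Given $A=f^\top f$ and centers $\nu_b$ for the large labels, define the *score* of a listed labeling as follows. Charge each point with a large label its squared distance, under $f$, from the corresponding $\nu_b$. Charge each other cluster its ordinary cost. The score is linear in the $3p+3$ numbers
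$$A,\qquad A\nu_b,\qquad\nu_b^\top A\nu_b .$$

Any choice of one labeling per piece defines a $k$-clustering. Its cost is at most its total score, including the contribution of the removed tiles. Equality holds for $C_X^f$ when the $\nu_b$ are its own centroids. For these centers, choosing the first labeling of minimum score in each list gives an optimal clustering, which by uniqueness is $C_X^f$.

Thus $C_X^f$ is determined by its type and the signs of $n^{O(\lambda)}$ score differences, which are linear forms in $3p+3$ variables. There are $n^{O(\lambda(p+1))}=n^{O(k/\ell)}$ such sign vectors. Multiplying by the number of types gives $n^{O(k')}$ for large $n$. ∎

## References

Aleksandrov, L., Djidjev, H., Guo, H., and Maheshwari, A. (2006). Partitioning planar graphs with costs and weights. *ACM Journal of Experimental Algorithmics*, 11.

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

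Ashtiani, H. and Ben-David, S. (2015). Representation learning for clustering: A statistical framework. *UAI*. arXiv:1506.05900.

Bai, T., Fomin, F., and Xu, X. (2026). Exact Euclidean k-means: Faster in the plane, hard beyond it. arXiv:2612.26377.

Balcan, M.-F., Dick, T., and Lang, M. (2020). Learning to link. *ICLR*.

Carstensen, P. J. (1983). Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26.

Cohen-Addad, V., de Mesmay, A., Rotenberg, E., and Roytman, A. (2018). The bane of low-dimensionality clustering. *SODA*.

Gärtner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3. arXiv:0903.4817.

Inaba, M., Katoh, N., and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*.

Koebe, P. (1936). Kontaktprobleme der konformen Abbildung. *Berichte der Sächsischen Akademie der Wissenschaften zu Leipzig, Math.-Phys. Klasse*, 88.

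Modha, D. S. and Spangler, W. S. (2003). Feature weighting in k-means clustering. *Machine Learning*, 52.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45. arXiv:0812.0382.
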